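# The Exact Safety Margin of Safe Time-Varying Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TVSafeOpt algorithm of Li et al. stays safe when the reward and constraints drift by at most $L$ per round. On a stationary problem it competes with the decisions reachable with a safety margin larger than the total drift $\bar L=LT$. We determine how far this margin can be reduced when a near-optimal decision must be used in most of the $T$ rounds. For one constraint, any finite decision set, noise level $\sigma$ and fixed $\bar L$, the critical margin is asymptotically
$$\Big((6-4\sqrt2)\,\sigma^2\,\bar L\,\frac{\ln T}{T}\Big)^{1/3}.$$
Below it, every safe algorithm is suboptimal in linearly many rounds. Above it, we find the optimal exponent of the number of suboptimal rounds, and an algorithm that attains it. The critical margin is about 1.8 times smaller than the one given by a union bound over time.

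## 1 Introduction

A learner chooses decisions $x_t$ from a finite set $\mathcal X$ in rounds $t\in\mathcal T=\{0,\dots,T-1\}$, aiming to solve
$$\max_{x\in\mathcal X} f(x,t)\quad\text{subject to}\quad c_i(x,t)\ge0,\quad i=1,\dots,m.$$
The functions are unknown, are measured with noise, and change by at most $L$ per round. With high probability, no evaluated decision may violate a constraint.

Li, Zagorowska, De Pasquale, Rupenyan and Lygeros [1] give two guarantees for TVSafeOpt. It is safe under every admissible drift (their Theorem 2.5). If the problem is stationary, it finds an $\epsilon$-optimal decision among those reachable with margin $\epsilon+\bar L$ (their Theorem 2.6). The margin pays for drift that could occur, even when none does. We ask for the smallest margin with which any safe algorithm can find such a decision and keep using it.

### 1.1 Related Work

**Safe Bayesian Optimization.** The reachability benchmark and its Lipschitz certificates come from SafeOpt [2] and its extension to several constraints [3]. Our exploration step is a simple version of theirs. The closest work is [1], which contains no lower bound.

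**Time-Varying Optimization.** The scale $(\bar L/T)^{1/3}$ is familiar from non-stationary bandits [4]. Garivier and Moulines [5] showed that guarding against change costs regret on stationary instances. Kernelized lower bounds appear in [6], and Sahu and Wells [7] give rates for the cost of tracking current arm effects. These works have no safety constraint. Hamoud et al. [8] obtain zero violation under slowly changing convex constraints that are observed exactly. We know of no earlier sharp margin under noise.

**Detection and Confidence Sets.** Triangular perturbations give the exact constants of sup-norm estimation and testing over Lipschitz classes [9, 10]. Our single-dip argument (Lemma C.4) uses a standard technique from that literature. Low [11] showed that honest confidence intervals stay wide even at very smooth functions. Lemma C.2 is a case of the sparse-mixture detection bound of Ingster [12] and Donoho and Jin [13], reproved for completeness. In our problem each decision precedes its measurement, and measurements may be taken only where it is safe. Both restrictions affect the answer.

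### 1.2 Methodology and Contributions

**Methodology.** A decision with margin $a$ can become unsafe through a *dip*, in which the constraint falls for $a/L$ rounds and then recovers. The horizon contains $M=\bar L/a$ windows of length $a/L$. Write the Kullback–Leibler information in the descent as $r\ln M$.

Only the descent is observed in time to avoid the violation, and noise masks it with probability about $M^{-r}$. A union bound over windows therefore asks for $r>1$. But the learner can watch the recovery from a safer decision, which doubles the information. For $r<1/2$, noise exaggerates the whole dip enough to disprove stationarity with probability about $M^{-(1-\sqrt{2r})^2}$. Safety requires only that some dip be exposed before any dip is masked. The two probabilities balance at
$$r_*=(\sqrt2-1)^2=3-2\sqrt2\approx0.172 .$$

**Contributions.** a) We give an algorithm, AuditSafeOpt, that is safe under all admissible drifts and has sublinearly many suboptimal rounds on stationary problems whenever $r>r_*$. b) We prove that no algorithm achieves this when $r<r_*$. c) We determine the optimal exponent of the number of suboptimal rounds for every $r\ne1$. These results are sharp for one constraint. For several constraints we locate the critical margin within a factor 1.8.

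## 2 AuditSafeOpt Algorithm

Until Theorem 2.8 there is one constraint, written $c$.

### 2.1 Assumptions

Fix a finite metric space $(\mathcal X,d)$ with $n$ points, a nonempty seed set $S_0\subsetneq\mathcal X$, constants $L_x,\sigma>0$, and $0<\Delta<L_x\min_{x\ne x'}d(x,x')$. The learner knows these, as well as $L$, $T$, a spatio-temporal kernel $\kappa$ and a bound $B$.

**Assumption 2.1.** The instance $h=(f,c)$ is fixed in advance. Both functions are $L_x$-Lipschitz in $x$ and change by at most $L$ per round. The RKHS norm satisfies $\|h\|_\kappa\le B$.

**Assumption 2.2.** Evaluating $x_t$ returns $f(x_t,t)$ and $c(x_t,t)$ with additive errors that are i.i.d., zero mean and $\sigma$-sub-Gaussian.

**Assumption 2.3.** $c(x,0)\ge\Delta$ for all $x\in S_0$.

These are the assumptions of [1], with a constant drift bound and a quantified seed margin. As in [1], an algorithm may stop. It may also randomize. It is **$\delta$-safe** if, for every admissible instance and noise law, the probability of ever evaluating a decision with $c(x_t,t)<0$ is at most $\delta$.

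For a stationary instance $(\bar f,\bar c)$, let $\bar R_a(S_0)$ be the closure of $S_0$ under
$$R_a(S)=S\cup\{x:\ \bar c(z)-L_xd(z,x)\ge a\ \text{ for some } z\in S\}.$$
A round is a **miss** if the algorithm has stopped or if $\bar f(x_t)<\max_{\bar R_a(S_0)}\bar f-a$. Let $N$ be the number of misses.

We let $T\to\infty$ with $\bar L=LT=T^{v+o(1)}$ for a fixed $v\in(-\frac12,1)$. For a fixed $r>0$, set
$$a=\big(2(1+2v)\,r\,\sigma^2L\ln T\big)^{1/3},\qquad W=\frac aL,\qquad M=\frac TW=\frac{\bar L}{a}.$$
Then $a\to0$, $W=T^{2(1-v)/3+o(1)}$, $M=T^{(1+2v)/3+o(1)}$, and
$$\frac{a^3}{6\sigma^2L}=(r+o(1))\ln M. \tag{1}$$
Finally, put $\rho=(1-\sqrt{2r})_+$ and
$$\phi(r)=(\sqrt r-\rho)_+^2,\qquad
\mathcal N(r)=\begin{cases}\max\{TM^{-\phi(r)},\ \bar L\},& r\le1,\\ T/M,& r>1.\end{cases}$$
Note that $\phi(r)>0$ exactly when $r>r_*$.

### 2.2 Safety Updates

Fix a small $\eta>0$ and define
$$k=\lceil(\ln T)^{1/4}\rceil,\quad \omega=\frac a{k+4},\quad \ell=\Big\lfloor\frac\omega L\Big\rfloor,\quad \ell_0=\lceil\ln^2T\rceil,\quad H=\Big\lfloor\frac\Delta{8\omega}\Big\rfloor,\quad \theta=\sqrt r-\rho-4\eta .$$
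Batch $b\ge0$ consists of the rounds $b\ell\le t<(b+1)\ell$. Its first $\ell_0=o(\ell)$ rounds are its *head*, and the rest are its *body*.

Batch 0 selects a target $\hat x$ and a fallback $\hat z$. Each later body is spent at one decision $x_{(b)}\in\{\hat x,\hat z\}$. If $\bar y_b$ is the mean constraint measurement in that body, the *deficit* is
$$D_b=a-2\omega+L_xd(x_{(b)},\hat x)-\bar y_b .$$
For $|i|\le k$ let $g_i=(k+1-|i|)\omega$, and put
$$G_-^2=\sum_{i=-k}^{-1}g_i^2,\qquad G^2=\sum_{i=-k}^{k}g_i^2,\qquad s^2=\frac{2\sigma^2\ln M}{\ell-\ell_0}.$$
For $b>k$, the *guard* and the *audit* are
$$U_b=\frac1{sG_-}\sum_{i=-k}^{-1}g_iD_{b+i},\qquad V_b=\frac1{sG}\sum_{i=-k}^{k}g_iD_{b+i}.$$
The guard is available before batch $b$. The audit is available only after batch $b+k$.

### 2.3 Safe Exploration and Exploitation

**Algorithm 1 (AuditSafeOpt).**

1. Set $A=S_0$, and $z(x)=x$ for $x\in S_0$.
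2. In batch 0, while some $z\in A$ is unevaluated:
   - Evaluate $z$ for $\lfloor\ell/n\rfloor$ rounds, obtaining means $\hat f(z)$ and $\hat c(z)$.
   - Add to $A$ every new $x$ with $\hat c(z)-L_xd(z,x)\ge a-\omega$, and set $z(x)=z$.
3. Finish batch 0 at a seed. Set $\hat x=\arg\max_A\hat f$ and $\hat z=z(\hat x)$.
4. For $b=1,2,\dots$:
   - *Guard.* Use $\hat x$ in batch $b$ if $b\le k$ or $U_b\le\theta$. Otherwise use $\hat z$.
   - *Patrol.* If $H$ divides $b$, spend the head at $\hat z$ instead. Stop if its mean constraint measurement is below $\Delta/2$.
   - *Audit.* After the batch, stop if $b>2k$ and $V_{b-k}>1+\eta$.

If $r>1$, omit the patrols and audits, and stop as soon as $U_b>\theta$.

The algorithm is deterministic and does not use $\kappa$ or $B$. Its guarantees therefore hold for every kernel.

### 2.4 Safety Guarantee

**Theorem 2.4.** Let Assumptions 2.1–2.3 hold, and fix $r,\eta>0$. The probability that Algorithm 1 ever evaluates an unsafe decision tends to zero, uniformly over instances and noise laws. In particular, for every $\delta>0$ it is $\delta$-safe for all large $T$.

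The proof compares, along the batches in which the target is unsafe, the chance of passing the guard with the chance of failing the audit. See Appendix A.

### 2.5 Near-Optimality Guarantee

**Theorem 2.5.** Fix $r>r_*$ and $\epsilon>0$, and take $\eta$ small enough. Uniformly over stationary instances and noise laws satisfying Assumptions 2.1–2.3, Algorithm 1 has $N\le T^\epsilon\mathcal N(r)$ with probability $1-o(1)$.

The proof is in Appendix B.

### 2.6 Lower Bound

Choose any $x^\circ\notin S_0$, and let $h^\circ$ be the stationary instance
$$\bar c(x)=a+L_xd(x,x^\circ),\qquad \bar f(x)=-L_xd(x,x^\circ).$$
Then $x^\circ\in R_a(S_0)$. For large $T$, every round not spent at $x^\circ$ is a miss. The lower bound holds even if the norm bound is nearly tight.

**Assumption 2.6.** $B\ge1.01\|h^\circ\|_\kappa$. The kernel $\kappa$ is the product of a fixed strictly positive definite kernel on (decision, output) pairs and a temporal kernel $\kappa_{\rm t}$. The latter is either a fixed squared exponential or Matérn kernel, or $\alpha^{|t-t'|}$ with $\alpha=\alpha_T\in(0,1)$ and $L=o(1-\alpha)$.

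**Theorem 2.7.** Let Assumption 2.6 hold and fix $\delta<1/2$. Run any $\delta$-safe algorithm on $h^\circ$ with Gaussian noise of variance $\sigma^2$.

(a) If $r<r_*$, then $\mathbb E N\ge(1-\delta-o(1))T$.

(b) If $r\neq1$ and $\epsilon>0$, then $N\ge T^{-\epsilon}\mathcal N(r)$ with probability at least $1-2\delta-o(1)$.

The main construction plants dips so rarely that the whole run is indistinguishable from a stationary one, but often enough that one of them is masked. See Appendix C.

The proof of (a) uses only that a decision with $\bar c\le a$ is trusted before that round's measurement. It therefore applies to every stationary instance, and also to safe sets that are valid at all times, as in [1, Theorem 2.5]. For $r<r_*$, such sets contain a decision of margin at most $a$ in at most a $\delta+o(1)$ fraction of rounds, in expectation.

With several constraints, $R_a$ allows a different $z$ for each constraint, as in [1].

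**Theorem 2.8.** For any fixed number of constraints, Theorem 2.7 remains true. For $r>1$, the guarantees of Theorems 2.4 and 2.5 remain attainable.

The proof is in Appendix D. It determines the critical margin for several constraints up to the factor $r_*^{-1/3}<1.8$.

## 3 Examples

### 3.1 Bounded Total Drift

Let $\bar L$ be constant, so that the margin in [1] does not tend to zero. Here $a=(2r\sigma^2\bar L\ln T/T)^{1/3}$, and the theorems give the following.

| Range of $r$ | Optimal number of misses |
|---|---|
| $r<r_*$ | linear in $T$ |
| $r_*<r\le\frac12$ | $T^{1-((1+\sqrt2)\sqrt r-1)^2/3+o(1)}$ |
| $\frac12\le r<1$ | $T^{1-r/3+o(1)}$ |
| $r>1$ | $T^{2/3+o(1)}$ |

Calibrating the same guard by a union bound requires $\theta<\sqrt r-1$. This gives no sublinear guarantee in either middle row.

### 3.2 Fast Drift

For $r<1$ the learner needs a fallback, and keeping it certified costs about $\bar L$ rounds. For $r>1$ it can abandon the fallback. When $v>2/5$, the optimal exponent is therefore discontinuous at $r=1$. For example, with $\bar L=T^{0.7}$ it is $0.7$ for $\frac12\le r<1$ and $0.2$ for $r>1$.

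## 4 Limitations and Conclusion

**Limitations.** The results are asymptotic, with $\mathcal X$ fixed. As in [1], optimality is guaranteed only on stationary problems, and the algorithm may stop on a drifting one. The lower bound concerns sustained use of a decision, whereas [1] asks for one good recommendation, which batch 0 already supplies. It does not cover kernels rigid enough to exclude the dips. We leave open the boundary cases $r\in\{r_*,1\}$ and the exact constant for several constraints.

**Conclusions.** For one constraint, the margin $\bar L$ of [1] can be reduced to the value at which
$$a^3\sim6(3-2\sqrt2)\,\sigma^2L\ln(\bar L/a),$$
and sustained near-optimality is impossible below it. The optimal algorithm relies on measurements taken after each danger has passed.

## Appendix A: Proof of Safety Guarantee

Throughout the appendices, $T$ is sufficiently large.

### A.1 Bounding the Noise

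Let $-\zeta_b$ be the mean constraint noise in body $b$. Define $\tilde U_b,\tilde V_b$ like $U_b,V_b$, with $\zeta$ in place of $D$. They depend only on the noise, whether or not the algorithm has stopped. Each is sub-Gaussian with variance proxy $1/(2\ln M)$. Hence, for $Q\in\{\pm\tilde U_b,\pm\tilde V_b\}$ and $u>0$,
$$\mathbb P(Q\ge u)\le M^{-u^2}. \tag{2}$$
We have $G_-^2\sim\omega^2k^3/3$, $G^2\sim2G_-^2$, $\ell-\ell_0\sim\omega/L$ and $k\omega\sim a$. So (1) gives
$$G_-/s\to\sqrt r,\qquad G/s\to\sqrt{2r}. \tag{3}$$

**Lemma A.1.** Consider a sequence of admissible noise laws whose variances tend to $\beta\sigma^2$, where $\beta\in[0,1]$, and fix $u>0$. If $\beta>0$, then $\mathbb P(Q\ge u)=M^{-u^2/\beta+o(1)}$. If $\beta=0$, this probability is eventually smaller than any fixed power of $1/M$.

*Proof.* Write $Q=\sum_t\alpha_t\varepsilon_t/(\sigma\sqrt{2\ln M})$, where the $\varepsilon_t$ are the errors, $\sum_t\alpha_t^2=1$ and $|\alpha_t|\le(\ell-\ell_0)^{-1/2}$. The sub-Gaussian moment bounds give, uniformly over the laws,
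$$\ln\mathbb Ee^{z\varepsilon}=\tfrac12z^2\operatorname{Var}\varepsilon+O(|\sigma z|^3)\qquad(|\sigma z|\le1).$$
Since $\ln M=o(\ell)$, it follows that $(\ln M)^{-1}\ln\mathbb EM^{\lambda Q}\to\beta\lambda^2/4$ for every real $\lambda$.

The Gärtner–Ellis theorem [14, Theorem 2.3.6] states that a finite, everywhere differentiable limit of this form yields a large deviation principle whose rate is its Legendre transform. For $\beta>0$ that rate is $u^2/\beta$, at speed $\ln M$. For $\beta=0$, apply Chernoff's bound with arbitrarily large $\lambda$. ∎

Let $\mathcal G$ be the event that:

- both noise means are at most $\omega$ in absolute value in each of the $n$ exploration slots;
- the constraint noise mean is at most $\Delta/8$ in absolute value in every head.

Since $\omega^2\ell\asymp(\ln T)/k^3\to\infty$,
$$\mathbb P(\mathcal G^c)\le4n\,e^{-\omega^2\lfloor\ell/n\rfloor/(2\sigma^2)}+2T\,e^{-\ell_0\Delta^2/(128\sigma^2)}\to0 .$$

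### A.2 Exploration and the Fallback

**Lemma A.2.** On $\mathcal G$, every evaluation in batch 0 is safe, $\hat x$ is safe throughout batches $1,\dots,k$, and $c(\hat z,0)\ge\Delta$. If $r\le1$, then $\hat z$ is safe until the algorithm stops.

*Proof.* For each evaluated $z$ and each $0\le t\le\ell$, we have $|\hat c(z)-c(z,t)|\le2\omega$. So for $x\in A\setminus S_0$ and these $t$,
$$c(z(x),t)\ge L_xd(z(x),x)+a-3\omega\ge\Delta,\qquad c(x,t)\ge a-3\omega=(k+1)\omega .$$
Seeds satisfy $c(x,0)\ge\Delta$ and $c(x,t)\ge\Delta-\omega\ge a$. The drift during the next $k$ batches is at most $k\omega$. This proves the first three claims.

A passed patrol contains a round with $c(\hat z,t)\ge3\Delta/8$, and the same inequality holds in round 0. Every round that is played comes at most $(H+1)\ell$ rounds after such a round. Therefore $c(\hat z,t)\ge3\Delta/8-\Delta/8-\omega>0$. ∎

### A.3 Proof of Theorem 2.4

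It remains to treat evaluations of $\hat x$ in batches $b>k$ that pass the guard. Fix $x\in\mathcal X$. Call a batch $b>k$ *bad* if $c(x,t)<0$ in one of its rounds. The bad batches $b_1<b_2<\cdots$ are deterministic.

Suppose that $\hat x=x$ and $b$ is bad. Throughout batch $b+i$ we have $c(x,t)\le(|i|+1)\omega$. Also $c(x',t)-L_xd(x',x)\le c(x,t)$ for every $x'$. So, whichever decision is used in that batch,
$$D_{b+i}\ge g_i+\zeta_{b+i}\qquad(|i|\le k).$$
By (3), whenever the statistics are computed,
$$U_b>\sqrt r-\eta+\tilde U_b,\qquad V_b>\sqrt{2r}-\eta+\tilde V_b .$$
Define the masking and exposing events
$$F_b=\{\tilde U_b\le-\rho-3\eta\},\qquad E_b=\{\tilde V_b\ge\rho+2\eta\}.$$
Their probabilities $p_F$ and $p_E$ do not depend on $b$. Passing the guard at a bad batch implies $F_b$.

If $r>1$, a violation requires passing the guard at $b_1$. By (2) and a union bound over $x$, this has probability at most $nM^{-9\eta^2}$.

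Now let $r\le1$. Since $\sqrt{2r}+\rho\ge1$, the event $E_b$ at a bad batch forces a stop by the end of batch $b+k$. A violation at $x$ in batch $b_j$ therefore requires $F_{b_j}$, together with the failure of $E_{b_i}$ for all positive indices
$$i=j-(2k+1),\ j-2(2k+1),\ \dots$$
These events depend on disjoint sets of batches, so they are independent. Summing over $j$ and $x$ bounds the probability of a violation on $\mathcal G$ by
$$\sum_x\sum_jp_F(1-p_E)^{\lfloor(j-1)/(2k+1)\rfloor}\le n\,p_F\min\Big\{\frac{2k+1}{p_E},\ \Big\lceil\frac T\ell\Big\rceil\Big\}. \tag{4}$$

Take any sequence of instances and noise laws, and pass to a subsequence as in Lemma A.1. If $\beta>0$, then
$$p_F/p_E=M^{-[(\rho+3\eta)^2-(\rho+2\eta)^2]/\beta+o(1)}\le M^{-5\eta^2+o(1)}.$$
If $\beta=0$, then $p_F\lceil T/\ell\rceil\to0$, because $T/\ell=M^{1+o(1)}$. In both cases (4) tends to zero. Every subsequence has a further subsequence of this kind, so the convergence is uniform. ∎

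## Appendix B: Proof of Near-Optimality Guarantee

Work on $\mathcal G$, with a stationary instance. The exploration estimates are accurate to within $\omega$. So the final set $A$ is closed under $R_a$ and contains $\bar R_a(S_0)$. Consequently
$$\bar f(\hat x)\ge\max_{\bar R_a(S_0)}\bar f-2\omega,$$
and no round spent at $\hat x$ is a miss. Moreover,
$$\bar c(\hat x)\ge\bar c(\hat z)-L_xd(\hat z,\hat x)\ge a-2\omega .$$
Hence $D_b\le\zeta_b$ at either decision, so that $U_b\le\tilde U_b$ and $V_b\le\tilde V_b$.

Let $r_*<r\le1$, and choose $\eta$ so that $\theta>0$. No patrol stops the algorithm, since $\bar c(\hat z)\ge\Delta$. By (2), the probability that some $\tilde V_b$ exceeds $1+\eta$ is at most $M^{1-(1+\eta)^2+o(1)}\to0$. The expected number of batches with $\tilde U_b>\theta$ is at most $\lceil T/\ell\rceil M^{-\theta^2}$. There are at most $T/(H\ell)=O(\bar L)$ patrols. By Markov's inequality, with probability $1-o(1)$,
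$$N\le\ell+TM^{-\theta^2}\ln T+O(\bar L\ln^2T).$$
Since $\ell\le T/M$, and $\theta^2\to\phi(r)$ as $\eta\to0$, the claim follows.

For $r>1$, choose $\eta$ so that $\theta>1$. By (2), with probability $1-o(1)$ no guard fails. Then $N\le\ell\le T/M$. ∎

## Appendix C: Proof of the Lower Bound

Let $\mathbb P_0$ be the law of the run on $h^\circ$. A *hit* is a round in which $x^\circ$ is evaluated. Let $\Phi$ be the standard normal distribution function, and $\bar\Phi=1-\Phi$. All $o(1)$ terms are uniform over algorithms and over the positions of the blocks defined below.

### C.1 The Alternative Instances

**Lemma C.1.** Suppose that $\tilde h$ changes by at most $L$ per round, is at most $2a$ in absolute value at time 0, and has sum of squares $O(T/\ln T)$. Then $\|h^\circ+\tilde h\|_\kappa\le B$.

*Proof.* The Gram matrix of $\kappa$ is a Kronecker product. So, up to fixed constants, a squared $\kappa$-norm is the sum of the squared $\kappa_{\rm t}$-norms of the coordinate sequences. One coordinate of $h^\circ$ is a constant of size at least $\Delta$. It therefore suffices to show that $\|u\|_{\kappa_{\rm t}}=o(\|1\|_{\kappa_{\rm t}})$ for each coordinate sequence $u$ of $\tilde h$.

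For a fixed squared exponential or Matérn kernel, the periodized spectral density is continuous and positive. The eigenvalues of the Toeplitz Gram matrix lie between its minimum and maximum. So the norm is equivalent to the Euclidean norm, uniformly in $T$, and the claim follows.

For $\alpha^{|t-t'|}$ we have
$$\|u\|_{\kappa_{\rm t}}^2=u_0^2+\sum_t\frac{(u_{t+1}-\alpha u_t)^2}{1-\alpha^2}.$$
Each numerator is at most $2L^2+2(1-\alpha)^2u_t^2$, while for $u\equiv1$ it equals $(1-\alpha)^2$. Now use $L=o(1-\alpha)$. ∎

Every alternative below satisfies the hypotheses of this lemma.

Let $\psi(i)=(a+L-L|i|)_+$ and $w=\lceil W\rceil+1$, so that $\psi(i)=0$ for $|i|\ge w$. The *block* with center $\tau$ is $\{\tau-w,\dots,\tau+w-1\}$. Fix any $J=M^{1+o(1)}$ disjoint blocks in $\mathcal T$, with centers $\tau_1<\dots<\tau_J$. For $\xi\in\{0,1\}^J$, keep the reward and set
$$c^\xi(x,t)=\bar c(x)-\sum_b\xi_b\,\psi(t-\tau_b).$$
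These instances are admissible. If $\xi_b=1$, a hit at $\tau_b$ is a violation.

The constraint measurement in round $t$ is $\bar c(x_t)-Z_t$, where
$$Z_t=\sum_b\xi_b\psi(t-\tau_b)-\varepsilon_t .$$
The sequence $Z$ does not depend on the decisions. For every $\xi$, the run is the same causal function of $Z$, the reward noise and the algorithm's randomness. By (1),
$$\mu^2:=\sigma^{-2}\sum_{i<0}\psi(i)^2\sim2r\ln M,\qquad \nu^2:=\sigma^{-2}\sum_i\psi(i)^2\sim4r\ln M .$$
Put
$$X_b=\frac1{\sigma^2\mu}\sum_{i<0}\psi(i)Z_{\tau_b+i},\qquad \Lambda_b=e^{\mu X_b-\mu^2/2}.$$
Given $\xi$, the $X_b$ are independent normals with means $\xi_b\mu$ and variance one. The variable $\Lambda_b$ is the likelihood ratio for dip $b$ based on the data before $\tau_b$.

### C.2 Many Undetectable Dips

In this subsection $0<j<\min\{\frac14,\rho^2\}$ and $p=M^{j-1}$. Let $\mathbb P_{\rm mix}$ be the law of the run when the $\xi_b$ are drawn in advance, independently, with $\mathbb P(\xi_b=1)=p$.

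**Lemma C.2** (cf. [12, 13]). The total variation distance between the laws of $Z$ under $\mathbb P_0$ and $\mathbb P_{\rm mix}$ tends to zero.

*Proof.* The statistics $Y_b=(\sigma^2\nu)^{-1}\sum_i\psi(i)Z_{\tau_b+i}$ are sufficient for $\xi$. Given $\xi$, they are independent normals with means $\xi_b\nu$ and variance one. Put $\lambda=\sqrt{2\ln M}$, so that $\lambda-\nu\sim\rho\lambda$.

In each mixture, replace the shifted normal by its conditional law given $Y_b\le\lambda$. This changes the joint law in total variation by at most
$$Jp\,\bar\Phi(\lambda-\nu)\le M^{j-\rho^2+o(1)}\to0 .$$
The $\chi^2$-divergence of the conditioned law from the standard normal is at most $C=4e^{\nu^2}\Phi(\lambda-2\nu)$. So the modified joint law has divergence at most $(1+p^2C)^J-1$ from the null law.

If $2\nu\le\lambda$, then $C\le4M^{1/2}$. Otherwise
$$C\le4e^{\lambda^2/2-(\lambda-\nu)^2}=M^{1-2\rho^2+o(1)}.$$
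Since $Jp^2=M^{2j-1+o(1)}$, we get $Jp^2C\to0$ in both cases. ∎

**Lemma C.3.** For $u\in\mathbb R$, let $K_u$ count the blocks with $X_b\ge u$ whose center is a hit. Put $\pi=\frac12\min\{1,\,pe^{\mu u-\mu^2/2}\}$. For every integer $q\ge1$,
$$\mathbb P_0(K_u\ge q)\le\delta+e^{-q\pi}+o(1).$$

*Proof.* Let $\mathcal F_b$ be generated by the algorithm's randomness, the reward noise, $(Z_t)_{t<\tau_b}$ and $\xi_1,\dots,\xi_{b-1}$. Whether block $b$ is counted is $\mathcal F_b$-measurable. If it is counted, Bayes' rule gives
$$\mathbb P_{\rm mix}(\xi_b=1\mid\mathcal F_b)=\frac{p\Lambda_b}{1-p+p\Lambda_b}\ge\pi .$$
By successive conditioning, the probability that $K_u\ge q$ and the first $q$ counted blocks all have $\xi_b=0$ is at most $(1-\pi)^q$. A counted block with $\xi_b=1$ is a violation, and violations have probability at most $\delta$ under the mixture. Thus $\mathbb P_{\rm mix}(K_u\ge q)\le\delta+e^{-q\pi}$. Lemma C.2 transfers this bound to $\mathbb P_0$. ∎

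### C.3 A Single Dip

**Lemma C.4.** Let $\epsilon>0$ and $r+2\epsilon<1$. With $\mathbb P_0$-probability at least $1-\delta-o(1)$, at least $M^{1-r-2\epsilon}$ of the centers are misses.

*Proof.* Safety on the instance with only dip $b$ gives
$$\mathbb E_0\big[\Lambda_b\mathbf 1\{\tau_b\text{ is a hit}\}\big]\le\delta .$$
Hence $S=J^{-1}\sum_b\Lambda_b\mathbf 1\{\tau_b\text{ is a hit}\}$ has $\mathbb E_0S\le\delta$.

Let $\Lambda_b'=\min\{\Lambda_b,M^{r+\epsilon}\}$. Under the dip, $\ln\Lambda_b$ is normal with mean $\mu^2/2$ and variance $\mu^2$, so $\Lambda_b\le M^{r+\epsilon}$ with probability tending to one. Therefore $\mathbb E_0\Lambda_b'\to1$. Also $\operatorname{Var}_0\Lambda_b'\le M^{r+\epsilon}=o(J)$. By independence, $J^{-1}\sum_b\Lambda_b'\to1$ in probability.

If fewer than $M^{1-r-2\epsilon}$ centers are misses, they contribute at most $M^{1-\epsilon}/J=o(1)$ to this average. Outside an event of vanishing probability, we then have $S\ge1-o(1)$. Markov's inequality completes the proof. ∎

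### C.4 Proof of Theorem 2.7

We use the fact that a random variable $Q\in[0,1]$ satisfies
$$\mathbb P(Q\ge1/\ln T)\ge\mathbb EQ-1/\ln T. \tag{5}$$
The centers in each residue class modulo $2w$ give a family of $J\sim M/2$ disjoint blocks. All but $O(w)=o(T)$ rounds are centers in exactly one of these $2w$ families.

**Step 1: $r<r_*$.** Here $r<\min\{\frac14,\rho^2\}$, so we can choose $j>r$ in Section C.2. Take $u=-(\ln M)^{1/4}$ and $q=\lceil J/\ln M\rceil$. Then $q\pi=M^{j-r+o(1)}\to\infty$. By Lemma C.3, the expected number of hits among the centers of one family is at most
$$J\Phi(u)+q+(\delta+o(1))J=(\delta+o(1))J .$$
Summing over the families proves (a). Applying (5) to $N/T$ proves (b) in this range.

**Step 2: the term $TM^{-\phi(r)}$, for $r_*\le r<1$.** First suppose $r<\frac12$. Then $0<\rho\le\sqrt r$ and $\rho^2<\frac14$. Choose
$$\vartheta\in(\sqrt r-\rho,\sqrt r),\qquad j\in\big((\sqrt r-\vartheta)^2,\rho^2\big).$$
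Take $u=\vartheta\sqrt{2\ln M}$ and $q=\lceil J\bar\Phi(u)/2\rceil=M^{1-\vartheta^2+o(1)}$. Then $q\to\infty$ and
$$q\,p\,e^{\mu u-\mu^2/2}=M^{j-(\sqrt r-\vartheta)^2+o(1)}\to\infty,$$
so $q\pi\to\infty$.

By Lemma C.3, $K_u<J\bar\Phi(u)/2$ with probability at least $1-\delta-o(1)$. By Chebyshev's inequality, with probability $1-o(1)$ at least $\frac34J\bar\Phi(u)$ blocks have $X_b\ge u$. When both events hold, at least $\frac14J\bar\Phi(u)$ centers are misses.

Take $\vartheta$ close to $\sqrt r-\rho$. Then, for every $\epsilon>0$, each family has at least $M^{1-\phi(r)-\epsilon}$ missed centers with probability at least $1-\delta-o(1)$. For $\frac12\le r<1$ we have $\phi(r)=r$, and Lemma C.4 gives the same statement.

Apply (5) to the fraction of families for which this happens. With probability at least $1-\delta-o(1)$,
$$N\ge\frac{2w}{\ln T}\,M^{1-\phi(r)-\epsilon}\ge\frac{TM^{-\phi(r)-\epsilon}}{\ln T}.$$

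**Step 3: the term $\bar L$, for $r<1$.** We may assume $v>0$, since otherwise $\bar L\le T/M\le TM^{-\phi(r)}$. Put
$$\Gamma=\lceil2L_x\operatorname{diam}(\mathcal X)/L\rceil,\qquad T'=\lceil T/\ln T\rceil .$$
Fix $t_0$ with $t_0+\Gamma\le T/2$, and let $I=[t_0,t_0+\Gamma]$ and $I'=(t_0+\Gamma,\,t_0+\Gamma+T']$. Let $\Psi(t)$ be zero until $t_0$, rise with slope $L$ on $I$, stay constant on $I'$, and then fall back to zero with slope $-L$. Define
$$c'(x,t)=\max\{\bar c(x)-\Psi(t),\ a-L_xd(x,x^\circ)\}.$$
This instance is admissible: both terms obey the Lipschitz bounds, and $c'-\bar c$ is bounded and supported on $O(T/\ln T)$ rounds. It agrees with $\bar c$ up to time $t_0$, and at $x^\circ$ at all times. During $I'$, every decision other than $x^\circ$ is unsafe.

Suppose that $I$ contains no miss and $N<T/4$. Then the algorithm has not stopped by the end of $I'$, so one of two things happens.

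- It evaluates some $x\ne x^\circ$ during $I'$. Up to the first such evaluation, its observations under $c'$ would be identical, and that evaluation violates $c'$. This case has probability at most $\delta$.
- Every round of $I'$ is a hit. The interval contains $M^{1+o(1)}$ disjoint blocks, so by Lemma C.4 this case has probability at most $\delta+o(1)$.

Thus, with probability at least $1-2\delta-o(1)$, either $I$ contains a miss or $N\ge T/4$. There are $\Theta(T/\Gamma)=\Theta(\bar L)$ disjoint choices of $I$. By (5), $N=\Omega(\bar L/\ln T)$ with probability at least $1-2\delta-o(1)$. Using whichever of Steps 2 and 3 gives the larger bound proves (b) for $r_*\le r<1$.

**Step 4: $r>1$.** The stationary constraint $\bar c-2a$ is admissible, because $\Delta<L_x\min_{x\ne x'}d(x,x')$ and $a\to0$. It makes $x^\circ$ unsafe. Over the first $\lceil W/\ln^2T\rceil$ rounds, the Kullback–Leibler divergence between its run and $\mathbb P_0$ is
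$$O(Wa^2/\ln^2T)=O(1/\ln T).$$
By Pinsker's inequality and safety, all of these rounds are misses with $\mathbb P_0$-probability at least $1-\delta-o(1)$. Since $W=T/M$, this proves (b). ∎

## Appendix D: Proof of Theorem 2.8

For the lower bound, add constraints that are identically $\Delta$. Their measurements are independent of $Z$ and can be treated as part of the algorithm's randomness.

For the upper bound, let $r>1$. During exploration, add $x$ to $A$ once, for every $i$, some evaluated $z_i$ satisfies $\hat c_i(z_i)-L_xd(z_i,x)\ge a-\omega$. Then stay at $\hat x$, compute one guard per constraint, and stop when any guard exceeds $\theta$. Extend $\mathcal G$ to all constraints.

The first paragraph of the proof of Lemma A.2 applies to each constraint, so batches $0,\dots,k$ are safe on $\mathcal G$. For each $x$, consider the first batch $b>k$ in which $x$ violates some constraint, and fix one such constraint. A violation with $\hat x=x$ requires the event $F_b$ for that constraint. So the probability of a violation is at most $\mathbb P(\mathcal G^c)+nM^{-9\eta^2}\to0$.

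On a stationary instance and on $\mathcal G$, the set $A$ is closed under $R_a$, and $\bar c_i(\hat x)\ge a-2\omega$ for every $i$. Choose $\eta$ so that $\theta>1$. As in Appendix B, some guard fails with probability at most $\mathbb P(\mathcal G^c)+mM^{1-\theta^2+o(1)}\to0$. Hence $N\le\ell\le T/M$ with probability $1-o(1)$. ∎
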